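# A short proof of consistency for approximate cycle submaxima of positive Harris chains via a common refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertail, Clémençon and Tressou estimate the distribution of the maximum over a regeneration cycle by cutting a Markov path at approximate regeneration times, drawn from an estimate of the transition density. The chain is positive Harris recurrent and satisfies a one-step minorization condition, with a minorizing density bounded away from zero on the small set. They obtain the uniform rate $\mathcal R_n^{1/2}\vee\sqrt{\log\log n/n}$ in probability, where $\mathcal R_n$ is the mean squared uniform error of the density estimate on the small set. We give a short proof of this theorem by cutting the path at the exact and the approximate times together. On average, all but a fraction $O(\mathcal R_n^{1/2})$ of the resulting pieces are at once exact and approximate cycles. This bounds the approximation error for every $n$, with an explicit constant and without any estimate of the number of cycles. The boundedness assumption of the original statement is not needed, and a separate elementary argument removes the iterated logarithm.

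**Keywords and phrases:** Harris chain, Nummelin splitting, approximate regeneration, cycle submaximum, coupling.

**AMS Mathematics Subject Classification:** 60G70, 60J05, 62M05.

## 1 Introduction

Rootzén [10] showed how the extremes of a regenerative Markov chain are governed by the distribution $G$ of its maximum over one cycle. For a general Harris chain, cycles are supplied by Nummelin's splitting [9], but locating them on an observed path requires the unknown transition density. Bertail and Clémençon [1] proposed to use an estimate of that density instead. The *approximate cycles* so obtained have since served for empirical likelihood [7] and for several bootstrap methods [3, 4, 6].

Their use in extreme value statistics rests on Theorem 2 of Bertail, Clémençon and Tressou [2]. It gives the rate at which the empirical distribution function of the approximate cycle maxima converges to $G$. The proof couples the approximate regeneration times with the exact ones, and must then compare two averages over different, random numbers of cycles. It treats numerators and denominators separately, through a counting inequality for the former and a lemma from earlier work for the latter. It also needs the growth rate of the denominators, and sets aside the event that there are too few cycles. This is the only earlier proof known to us.

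Our aim is to show that these steps can be replaced by one observation. Cut the path whenever *either* procedure does so. Given all these cuts, each one is very likely to have been made by *both* procedures. A piece whose two end cuts were made by both belongs to both samples, so the two empirical distributions have most of their mass in common. Only a proportion of pieces is estimated, and their number plays no part.

The coupling and the reduction to exact cycles come from [1, 2]. Bounding the distance between two distributions by means of their common mass is a standard device of coupling theory, see [11]. What we add is the common refinement of the two partitions, and the conditioning on it.

Section 2 describes the two ways of cutting the path, and Section 3 collects the classical facts about exact cycles. The results are stated in Section 4 and proved in Section 5.

## 2 On exact and approximate regeneration for Harris chains

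We work in the framework of [2]. Let $X=(X_i)_{i\ge0}$ be a $\psi$-irreducible, positive Harris recurrent chain on a countably generated space $(E,\mathcal E)$. It has initial distribution $\nu$ and transition density $\pi(x,y)$ with respect to a $\sigma$-finite measure $\lambda$. The data are $X^{(n+1)}=(X_1,\dots,X_{n+1})$. We write $\vee$ for the maximum, $\wedge$ for the minimum and $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R$.

### 2.1 Exact regeneration times

Fix a set $S\in\mathcal E$ with $\psi(S)>0$, a number $\delta\in(0,1)$ and a probability density $\phi$ vanishing outside $S$, such that

$$
\pi(x,y)\ge\delta\phi(y)\quad\text{for all }x\in S\text{ and }\lambda\text{-almost all }y. \tag{1}
$$

The split chain attaches to each $X_i$ a Bernoulli variable $Y_i$ with parameter $\delta$. When $X_i\in S$, the next state has density $\phi$ if $Y_i=1$, and density $(\pi(X_i,\cdot)-\delta\phi)/(1-\delta)$ if $Y_i=0$. Transitions from outside $S$ are unchanged. The *regeneration times* $\tau_1<\tau_2<\cdots$ are the times $i\geq1$ at which $(X_i,Y_i)\in S\times\{1\}$. Let $T$ be the set of those in $\{1,\dots,n\}$, and put $l_n=|T|$.

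The joint density of the split path has one factor per transition. By Bayes' formula, given $X^{(n+1)}$, the set $T$ therefore contains each $i\le n$ independently, with probability

$$
p_i=\frac{\delta\phi(X_{i+1})}{\pi(X_i,X_{i+1})}\ \text{ if }(X_i,X_{i+1})\in S^2,\qquad p_i=0\ \text{ otherwise}. \tag{2}
$$

### 2.2 Approximate regeneration times

Let $\hat\pi_n$ be an estimator of $\pi$ computed from $X^{(n+1)}$, and define $\hat p_i$ by (2) with $\hat\pi_n$ in place of $\pi$. As in [2], the estimator is chosen to respect the minorization. We only need it to be positive and at least $\delta\phi(X_{i+1})$ at the observed transitions $(X_i,X_{i+1})\in S^2$, so that the $\hat p_i$ are probabilities. Given $X^{(n+1)}$, the set $\widehat T$ of *approximate regeneration times* contains each $i\le n$ independently, with probability $\hat p_i$.

The accuracy of the estimator is measured by

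$$
\varepsilon_n=\sup_{(x,y)\in S^2}|\hat\pi_n(x,y)-\pi(x,y)|,\qquad \mathcal R_n=\mathbb E_\nu[\varepsilon_n^2].
$$

We use the following assumption from [2].

**A1.** The constant $b=\delta\inf_{y\in S}\phi(y)$ is positive.

A second assumption, **A2**, is made in [2]: on $S^2$, the density $\pi$ is bounded and the $\hat\pi_n$ are almost surely uniformly bounded. We shall not use it.

## 3 Preliminary results

**Blocks and submaxima.** Fix a measurable function $f:E\to\mathbb R$. The *blocks* of a set of times $\{t_1<\dots<t_l\}$ are the integer intervals $(t_j,t_{j+1}]$, for $1\le j<l$. We call $t_j$ and $t_{j+1}$ the *endpoints* of this block, and $\max_{t_j<i\le t_{j+1}}f(X_i)$ its *submaximum*.

Let $G_n(x)$ be the proportion of the blocks of $T$ whose submaximum is at most $x$, with $G_n\equiv0$ if $T$ has no block. Define $\widehat G_n(x)$ from $\widehat T$ in the same way. These are the functions $G_{f,n}$ and $\widehat G_{f,n}$ of [2].

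**Convergence for exact cycles.** By the regenerative property of the split chain [8, 9], $\tau_1$ is almost surely finite and the cycles $(X_{\tau_j+1},\dots,X_{\tau_{j+1}})$, $j\ge1$, are i.i.d. with finite mean length $\alpha$. Hence the variables $\zeta_j=\max_{\tau_j<i\le\tau_{j+1}}f(X_i)$ are i.i.d., with a distribution function that we denote by $G$. The strong law of large numbers gives

$$
l_n/n\to1/\alpha>0\quad\mathbb P_\nu\text{-almost surely}. \tag{3}
$$

Let $F_k$ be the empirical distribution function of $\zeta_1,\dots,\zeta_k$. The Chung–Smirnov law of the iterated logarithm states that, for any i.i.d. real sequence, $\|F_k-G\|_\infty=O(\sqrt{\log\log k/k})$ almost surely; see [5] and [12, §19.1]. Since $G_n=F_{l_n-1}$ when $l_n\ge2$, it follows from (3), as noted in [2], that

$$
\|G_n-G\|_\infty=O_{\mathbb P_\nu}\big(\sqrt{\log\log n/n}\big). \tag{4}
$$

## 4 Estimation from approximate cycles

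The following is Theorem 2 of [2], with **A2** omitted.

**Theorem 1** *(Bertail, Clémençon and Tressou) Let $X$ be positive Harris recurrent and let $f:E\to\mathbb R$ be measurable. If (1) and **A1** hold and $\mathcal R_n\to0$, then*

$$
\|\widehat G_n-G\|_\infty=O_{\mathbb P_\nu}\Big(\mathcal R_n^{1/2}\vee\sqrt{\log\log n/n}\Big)\quad\text{as }n\to\infty.
$$

*In particular, $\widehat G_n$ is a uniformly consistent estimator of $G$.*

In view of (4), the work lies in comparing $\widehat G_n$ with $G_n$. The next result does this at every sample size.

**Proposition 2** *Assume (1) and **A1**. For every $n\ge1$, the sets $T$ and $\widehat T$ can be drawn on the same path, with their conditional laws unchanged, so that*

$$
\mathbb E_\nu\|\widehat G_n-G_n\|_\infty\le\frac2b\,\mathbb E_\nu[\varepsilon_n]\le\frac2b\,\mathcal R_n^{1/2}. \tag{5}
$$

This contains estimate (52) of [2], which is used again there for the tail, extremal index and Hill estimators.

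**Remark 1** (Other statistics of the cycles) The proof of Proposition 2 uses neither the recurrence of the chain nor any property of the maximum. The condition "the submaximum is at most $x$" can be replaced by any property of a block, and the pathwise bound (7) below holds for all properties at once. Thus (5) also bounds the expected total variation distance between the empirical distributions of the exact and approximate cycles themselves.

The last result is not needed for Theorem 1. It shows that the law of the iterated logarithm can be avoided too, with a small gain in the rate.

**Proposition 3** *Under the assumptions of Theorem 1,*

$$
\|\widehat G_n-G\|_\infty=O_{\mathbb P_\nu}\big(\mathcal R_n^{1/2}\vee n^{-1/2}\big).
$$

## 5 Technical proofs

### 5.1 Proof of Proposition 2

Take independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, independent of $X$, and set

$$
T=\{i:U_i\le p_i\},\qquad \widehat T=\{i:U_i\le\hat p_i\},\qquad K=T\cup\widehat T.
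$$

The sets $T$ and $\widehat T$ have the required conditional laws. Let $m$ be the number of blocks of $K$. Call such a block *shared* if both its endpoints lie in $T\cap\widehat T$. Let $\beta$ be the proportion of blocks of $K$ that are not shared, with $\beta=0$ if $m=0$.

**Most blocks are shared.** Condition on $X$ and $K$. For $i\in K$, the variable $U_i$ is then uniform on $(0,p_i\vee\hat p_i)$. Moreover $(X_i,X_{i+1})\in S^2$, so $\pi(X_i,X_{i+1})\ge b$ almost surely by (1). Hence, by (2),

$$
\mathbb P_\nu\big(i\notin T\cap\widehat T\mid X,K\big)
=1-\frac{p_i\wedge\hat p_i}{p_i\vee\hat p_i}
=\frac{|\hat\pi_n-\pi|}{\hat\pi_n\vee\pi}(X_i,X_{i+1})
\le\frac{\varepsilon_n}{b}.
$$

The blocks of $K$ are fixed by the conditioning, and each has two endpoints. Therefore

$$
\mathbb E_\nu[\beta\mid X,K]\le2\varepsilon_n/b. \tag{6}
$$

**Shared blocks belong to both samples.** We claim that

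$$
\|\widehat G_n-G_n\|_\infty\le\beta. \tag{7}
$$

If $m=0$, both functions vanish. If $\beta=1$, there is nothing to prove. So suppose there is a shared block. No point of $K$ lies strictly between the endpoints of a shared block, so every shared block is a block of $T$. Also, $T$ has at most $m$ blocks. Fix $x$, and let $u$ and $v$ count the shared blocks with submaximum $\le x$ and $>x$, respectively. Then $G_n(x)\ge u/m$ and $1-G_n(x)\ge v/m$, that is,

$$
G_n(x)\in[\,u/m,\ 1-v/m\,].
$$

The same reasoning puts $\widehat G_n(x)$ in this interval, whose length is $1-(u+v)/m=\beta$. This proves (7).

Taking expectations in (7) and using (6) gives the first inequality in (5). The second is the Cauchy–Schwarz inequality. ∎

### 5.2 Proof of Theorem 1

The coupling changes neither the law of $G_n$ nor that of $\widehat G_n$. Under it, write

$$
\|\widehat G_n-G\|_\infty\le\|\widehat G_n-G_n\|_\infty+\|G_n-G\|_\infty .
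$$

The first term is $O_{\mathbb P_\nu}(\mathcal R_n^{1/2})$ by (5) and Markov's inequality. The second is bounded by (4). ∎

### 5.3 Proof of Proposition 3

It suffices to replace (4) in §5.2 by $\|G_n-G\|_\infty=O_{\mathbb P_\nu}(n^{-1/2})$. We use the classical symmetrization argument (see [13, §2.3]) and Doob's inequality, which states that $\|\max_{k\le n}M_k\|_{L^2}\le2\|M_n\|_{L^2}$ for a nonnegative submartingale $(M_k)$.

Put $W_k=k\|F_k-G\|_\infty$. By right continuity,

$$
W_k=\sup_{x\in\mathbb Q}\Big|\sum_{j\le k}\big(\mathbb I\{\zeta_j\le x\}-G(x)\big)\Big|.
$$

As a countable supremum of absolute values of martingales, $(W_k)$ is a submartingale.

Let $(\zeta'_j)$ be an independent copy of $(\zeta_j)$, and let $(\sigma_j)$ be independent fair signs, independent of both. By Jensen's inequality, replacing $G(x)$ by $\mathbb I\{\zeta_j'\le x\}$ in the $j$-th term cannot decrease the $L^2$ norm of $W_n$. Since $\zeta_j$ and $\zeta'_j$ may be exchanged, multiplying that term by $\sigma_j$ then leaves the law unchanged. The triangle inequality gives the first bound in

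$$
\|W_n\|_{L^2}\le2\,\Big\|\sup_x\Big|\sum_{j\le n}\sigma_j\mathbb I\{\zeta_j\le x\}\Big|\Big\|_{L^2}
\le2\,\Big\|\max_{k\le n}|\sigma_1+\dots+\sigma_k|\Big\|_{L^2}\le4\sqrt n.
$$

For the second, condition on the $\zeta_j$ and list them in increasing order: each sum becomes a partial sum of the reordered signs. The third is Doob's inequality.

Applying Doob's inequality to $(W_k)$ now yields $\|\max_{k\le n}W_k\|_{L^2}\le8\sqrt n$. When $l_n\ge2$,

$$
\|G_n-G\|_\infty\le\frac{\max_{k\le n}W_k}{l_n-1},
$$

and (3) shows that $\|G_n-G\|_\infty=O_{\mathbb P_\nu}(n^{-1/2})$. ∎
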